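# Costly memory, stereotyping and the limits of reciprocity in large populations

Claude

*Autonomous unpublished manuscript*

*Reciprocity depends on remembering how other people behave, and stereotypes are often explained as a way to remember less. We ask how much cooperation any use of memory can support in a large population of patient players, a fixed share of whom never cooperate. The answer is an exact formula. It shows that categorical impressions can sustain cooperation at cognitive costs for which person-by-person records cannot. It also identifies the costs at which even cooperative partners must usually be refused.*

**We study an undiscounted repeated donation game with benefit $B$ and cost $C$. Each player is independently an unconditional defector with probability $\eta$. The others may use any finite automaton, and pay $\kappa$ per bit of memory. In the limit of a large population we determine all equilibrium rates of cooperation. A positive rate is possible if and only if**

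$$(1-\eta)\,2^{B/\kappa}+\eta\,2^{-(1-\eta)B/(\eta\kappa)}>2^{C/\kappa}.$$

**The rates are attained by exact Nash equilibria when all actions are observed. When observation is noisy, or limited to personal experience, they are attained by equilibria in which the gain per partner from deviating vanishes. For large $B/C$, separate records of individuals tolerate memory costs of at most order $B$, whereas compressed records tolerate costs of order $B^2/C$. When the highest rate lies strictly between 0 and 1, equilibria that approach it must stereotype: players sort their partners into two classes, help one and refuse the other, and retain almost nothing further about any one partner's type. Finally, we find the costs at which stereotypes are negative in every equilibrium.**

## Introduction

Keeping track of many partners is demanding, and judging them in groups reduces the burden. Stewart and Raihani [1] turned this idea into an evolutionary model. Their players remember the members of a social circle individually, and respond linearly to the average behavior of each remaining group. The information stored carries a cost. As that cost rises, stereotypes become coarser and eventually negative. Later models have examined stereotyped reputations [2,3] and coarse expectations about out-groups [4].

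Each of these models specifies in advance what form a stereotype takes. This leaves the underlying trade-off undetermined. Some other use of the same memory might support far more cooperation, or support it without stereotypes. Likewise, negative stereotypes might be a consequence of cognitive costs, or only of the strategies considered.

Several other literatures bear on the question. Categories and stereotypes have been derived as efficient representations for a single decision maker [5–7], with the behavior being represented held fixed. Costs of memory have been studied for two-player repeated games [8,9], and limited memory for many partners has been simulated [10]. Closest to our analysis, Sugaya and Wolitzky showed that a few unconditional defectors can destroy cooperation in a large community when players are anonymous or rarely meet the same partner [11,12]. They also bounded cooperation in terms of the discount rate and the channel capacity of monitoring [13]. Their players have unlimited memory, and the obstacle is what can be observed.

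In this paper we determine the trade-off between memory and cooperation over all finite-state strategies, for a large population that contains a fixed share of defectors. We first bound the memory needed to treat defectors worse than everyone else. We then construct equilibria that meet this bound, although players may switch to smaller and cheaper memories or to larger and more accurate ones. Together these results give a necessary and sufficient condition for cooperation. To our knowledge no matching bounds of this kind were previously available.

We then show that stereotyping is forced in two senses. Above an explicit memory cost, separate records of individuals cannot sustain cooperation. And when full cooperation is out of reach, the most cooperative equilibria have a two-class structure. Finally we show how the highest rate of cooperation responds to memory costs and to shocks.

The tools come from information theory. The lower bound uses the argument known for random access codes [14], and the constructions use random coding [15,16]. The optimization behind our rule is familiar from rational inattention [17]. We also borrow two devices from repeated games: contagious punishment [18], and requiring a player to perform a task that occupies her memory [19,20].

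## Results

**The game:** There are $N$ players, each with $n=N-1$ partners. In every round, each player chooses a set of partners to help, and all choices are simultaneous. A donation costs the donor $C$ and gives the recipient $B$, where $B>C>0$. As in [1], the game is infinitely repeated and payoffs are long-run averages.

Each player is independently a *defector* with probability $\eta\in(0,1)$, and otherwise a *reciprocator*. Types are private and permanent. Defectors never help. Following [11,12], their presence means that cooperation has to survive some actual defection.

We consider three kinds of observation.

- Under *full observation*, everyone sees every decision in the round just played.
- Under *noisy observation*, each observer misreads each decision independently, with a fixed probability $\xi<1/2$.
- Under *direct experience*, the main setting of [1], a player sees only who helped her.

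**Memory and fitness:** A strategy with $M$ bits, where $M$ is a non-negative integer, is an automaton with at most $2^M$ states. Its current state determines a probability distribution over the sets of partners to help. Its state, action and observation then determine a distribution over next states. Randomization is private. The rules may refer to players' names and may differ between players. We charge for the state carried from one round to the next, and not for the rules or for computation.

The fitness of a reciprocator $j$ with $M_j$ bits is

$$w_j=\text{expected long-run payoff per round}-\kappa M_j,\tag{1}$$

where $\kappa>0$ and the expectation includes the other players' types. A profile of strategies is an *$\varepsilon$-equilibrium* if no reciprocator can gain more than $\varepsilon n$ by switching to another automaton of any size. When $\varepsilon=0$ it is a Nash equilibrium.

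Let $q$ be the long-run probability that a reciprocator helps another reciprocator, averaged over ordered pairs of players. We call $q$ the *rate of cooperation*. Let $v$ be the corresponding probability that a reciprocator helps a defector, so that her overall rate of helping is $\mu=(1-\eta)q+\eta v$. Let $m=\sum_jM_j/(Nn)$ be the average memory per partner.

**The price of discrimination:** Write $h$ for the binary entropy in bits, and define

$$I(q,v)=h(\mu)-(1-\eta)h(q)-\eta h(v),\tag{2}$$

$$F(q,v)=(1-\eta)B(q-v)-C\mu-\kappa I(q,v).\tag{3}$$

Here $I$ is the mutual information between a partner's type and the decision to help him. The three terms of $F$ are the extra help that a reciprocator receives compared with a defector, the cost of her donations, and the cost of that information.

**Theorem 1.** *For every $N\ge2$, and whatever players observe of one another's actions, every profile satisfies $m\ge I(q,v)$. Every $\varepsilon$-equilibrium satisfies*

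$$F(q,v)\ \ge\ \kappa\,[\,m-I(q,v)\,]-\varepsilon\ \ge\ -\varepsilon.\tag{4}$$

**Equilibria that attain the bound:** Theorem 1 takes account of only one deviation, which is never to help. A player could also keep helping but stop paying for memory. Or she could buy more memory and avoid wasting help on defectors. All such deviations can be deterred at no extra cost per partner.

**Theorem 2.** *Let $0<v<q<1$ and $F(q,v)>0$. In each case below there are profiles whose helping rates tend to $(q,v)$, and whose memory per partner tends to $I(q,v)$, as $N\to\infty$.*

*(a) Under full observation, the profiles are exact Nash equilibria for all large $N$.*

*(b) Under noisy observation, they are $\varepsilon_N$-equilibria with $\varepsilon_N\to0$.*

*(c) Under direct experience, they are $\varepsilon_N$-equilibria with $\varepsilon_N\to0$, provided that $v$ maximizes $F(q,\cdot)$.*

In all three constructions the population shares a repertoire of ways to divide its members into two classes. Apart from $O(\log N)$ bits of bookkeeping, a player remembers only which division she is using. She selects one in which offenders are under-represented in the first class, and helps everyone in that class.

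**A rule for cooperation:** Define

$$q^*=\max\{q\in[0,1]:F(q,v)\ge0\text{ for some }v\in[0,1]\}.\tag{5}$$

Call a rate of cooperation *sustainable* if it is the limit, as $N\to\infty$, of the rates in $\varepsilon_N$-equilibria with $\varepsilon_N\to0$.

**Theorem 3.** *Under each of the three kinds of observation, the sustainable rates form exactly the interval $[0,q^*]$. Under full observation, exact Nash equilibria give the same interval. Moreover, $q^*>0$ if and only if*

$$(1-\eta)\,2^{B/\kappa}+\eta\,2^{-(1-\eta)B/(\eta\kappa)}>2^{C/\kappa}.\tag{6}$$

*If Eq. 6 fails then, for every $N$ and every profile with $\mu>0$, defectors have strictly higher average fitness than reciprocators.*

As $\kappa\to0$ or $\eta\to0$, Eq. 6 reduces to $B>C$. The limit $q^*$ is the same whether players see everything or only their own interactions. For patient players, better observation therefore cannot compensate for expensive memory.

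**When stereotyping is forced:** We say that a population keeps *separate records* if each player runs an independent automaton for each partner, which sees only the moves in that relationship and decides only whether to help that partner. This covers direct reciprocity with any finite memory. It also covers a social circle whose outsiders are treated unconditionally. We allow the records to be compressed without loss, so that a player need only be charged for their entropy.

To describe a general profile, sample a reciprocator, one of her partners and a round at random. Given these and her current state, let $P$ be the probability that she helps him, and let $Z$ be the probability that he is a defector. Thus $Z$ summarizes everything her memory holds about his type. Let $A=1$ if she helps and $A=0$ otherwise. The frequencies of defectors among those helped and those refused are $z_1=\eta v/\mu$ and $z_0=\eta(1-v)/(1-\mu)$. Averages over rounds are understood as upper limits over growing horizons.

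**Theorem 4.** *(a) Separate records can sustain no positive rate of cooperation when*

$$\kappa>\kappa_{\rm ind}=\frac{(1-\eta)(B-C)}{h(\eta)}.\tag{7}$$

*Nevertheless, $q^*=1$ on an interval of costs extending above $\kappa_{\rm ind}$.*

*(b) Suppose that $0<q^*<1$. Along any sequence of $\varepsilon$-equilibria with $\varepsilon\to0$ and $q\to q^*$,*

$$\mathbb E[P(1-P)]\to0\qquad\text{and}\qquad\mathbb E[(Z-z_A)^2]\to0,$$

*while $z_1$, $z_0-z_1$ and $1-z_0$ stay bounded away from zero.*

Part (b) derives the form of a stereotype from equilibrium and efficiency. The first limit says that a player's state splits nearly all her partners into those she will almost certainly help and those she will almost certainly refuse. The second says that she holds almost the same belief about nearly every member of a class. Yet each class contains both reciprocators and defectors.

**Negative stereotypes and shocks:** Adapting [1], we measure warmth by $W=2q-1$, and call stereotypes negative when $W<0$. Set

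$$\bar\kappa=\frac{(1-\eta)\ln2}{2\eta}\,\frac{B^2}{C}.\tag{8}$$

**Theorem 5.** *(a) As $\kappa$ increases, $q^*$ falls continuously from 1 to 0, and reaches 0 at a finite cost. Hence there is always an interval of costs on which cooperation is sustainable, but only with negative warmth.*

*(b) Fix $\eta$ and $C$, and let $B\to\infty$. The cost at which Eq. 6 ceases to hold is asymptotic to $\bar\kappa$. If $\kappa/\bar\kappa\to x\in(0,1)$, then*

$$q^*\to1-x,\tag{9}$$

*and at the highest rate of cooperation $z_0-z_1$ is of order $C/B$.*

The reason for the factor $B^2$ is that a small difference $q-v$ in treatment provides an incentive proportional to $q-v$, but requires memory proportional only to $(q-v)^2$. Separate records require memory proportional to $q-v$ itself. The difference is already large at moderate benefits. With $B=5$, $C=1$ and $\eta=0.1$, separate records fail above $\kappa\approx7.7$, while Eq. 6 holds up to $\kappa\approx68$.

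In the limit described by Eq. 9, the greatest sustainable warmth is $1-2\kappa/\bar\kappa$. Stereotypes must therefore be negative over the upper half of the range of costs that permit cooperation. Halving $B$ multiplies $\kappa/\bar\kappa$ by four, so a population that could sustain $q=0.8$ before such a shock can sustain at most $q=0.2$ after it.

## Discussion

Stewart and Raihani [1] found that cognitive costs favor stereotyping, that high costs make stereotypes negative, and that a fall in the benefit of cooperation can do the same. In our model each finding has a counterpart that holds over all finite-state strategies. They also suggested that the harm done by a shock may be temporary if stereotypes can adapt. Theorem 5 identifies a loss that no adaptation can repair while the parameters stay at their new values.

The results also offer an account of why stereotypes exaggerate. At high benefits and high memory costs, the two classes differ only slightly in their frequency of defectors, but one is helped and the other refused. A graded response would add randomness to the decision, and so waste information that the player has paid to store.

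The classes in Theorem 4 need not be fixed identity groups. Fixed groups can, however, come close to the memory bound. Suppose a player keeps one bit for each group of $s$ partners, and helps the group when it contains at most $\eta s$ defectors. For large $s$, both $q$ and $v$ tend to $1/2$, and $q-v\sim[2\pi s\eta(1-\eta)]^{-1/2}$. Expanding Eq. 2 shows that her memory exceeds the minimum by a factor tending to $\pi\ln2\approx2.2$. This compares memory only, and we do not claim that this simple rule is an equilibrium.

Our analysis has several limits. It determines which outcomes are equilibria, and does not say which of them imitation will select. The constructions use large repertoires, infinitely patient players and error-free actions, and are not meant as descriptions of human psychology. Charging reciprocators for rules or computation would leave Theorem 1 intact, but might make its bound unattainable. We have also excluded external records that can be consulted free of charge while deciding. Whether exact equilibria can approach $q^*$ under noisy observation or direct experience remains open.

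## Methods

Here we prove Theorems 1, 2(a) and 3–5. The constructions for Theorem 2(b) and 2(c) are in the Supplementary Information.

Logarithms are to base 2. We write $\mathsf I$ for mutual information, and $\mathrm{KL}(x\|y)$ for the relative entropy between Bernoulli distributions. Pinsker's inequality states that $\mathrm{KL}(x\|y)\ge2(x-y)^2/\ln2$ [15]. We also use three Chernoff–Hoeffding bounds [21]. If $\Sigma$ is a sum of $r$ independent variables in $[0,1]$ and has mean $\lambda$, then

- $\mathbb P(|\Sigma-\lambda|\ge s)\le2e^{-2s^2/r}$ for $s>0$;
- $\mathbb P(|\Sigma-\lambda|\ge\delta\lambda)\le2e^{-\delta^2\lambda/3}$ for $0<\delta<1$;
- $\mathbb P(\Sigma\ge s)\le2^{-s}$ for $s\ge6\lambda$.

**The memory bound (Theorem 1):** Fix a horizon. Choose uniformly an ordered pair $(j,i)$ and a round $t$ within the horizon, and run the game conditional on $j$ being a reciprocator. Let $\theta$ be the type of $i$. Let $S$ consist of $(j,i,t)$ and the state of $j$ in round $t$.

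For fixed $j$ and $t$, the types of the $n$ partners are independent. Their mutual informations with the state of $j$ therefore sum to at most the entropy of that state, which is at most $M_j$. Since $\theta$ is independent of $(j,i,t)$, averaging gives $\mathsf I(\theta;S)\le m$. The decision $A$ is independent of $\theta$ given $S$, so by the chain rule

$$\mathsf I(\theta;A)+\mathsf I(\theta;S\mid A)=\mathsf I(\theta;S)\le m.\tag{10}$$

Given the types, play is a finite Markov chain, so long-run frequencies exist. As the horizon grows, $\mathsf I(\theta;A)\to I(q,v)$. Hence $m\ge I(q,v)$.

The average fitness of reciprocators, per partner, is $(1-\eta)Bq-C\mu-\kappa m$. A player who switches to the one-state automaton that never helps is treated exactly as if she were a defector. Averaged over players, this yields $(1-\eta)Bv$ per partner. In an $\varepsilon$-equilibrium, therefore,

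$$(1-\eta)B(q-v)-C\mu-\kappa m\ge-\varepsilon,\tag{11}$$

which gives Eq. 4. ∎

**The rule for cooperation (Theorem 3, given Theorem 2):** Suppose $0<\mu<1$ and put $\tau=\mu/(1-\mu)$. Then $z_0=\eta+\tau(\eta-z_1)$ and $I=\mu\,\mathrm{KL}(z_1\|\eta)+(1-\mu)\,\mathrm{KL}(z_0\|\eta)$. Using $(1-\eta)(q-v)=\mu-v$, we obtain

$$\frac F\mu=\Big[B\Big(1-\frac{z_1}\eta\Big)-\kappa\,\mathrm{KL}(z_1\|\eta)-C\Big]-\frac\kappa\tau\,\mathrm{KL}\big(\eta+\tau(\eta-z_1)\,\big\|\,\eta\big).\tag{12}$$

The bracket is concave in $z_1$, and its maximum over $[0,1]$ is

$$\kappa\log\big[(1-\eta)2^{B/\kappa}+\eta\,2^{-(1-\eta)B/(\eta\kappa)}\big]-C.$$

This is positive exactly when Eq. 6 holds. For fixed $z_1\ne\eta$, the quantity subtracted in Eq. 12 is positive, tends to 0 as $\tau\to0$, and is strictly increasing in $\tau$ by strict convexity.

If $F\ge0$ and $\mu>0$, then $q>v$, so that $\mu<1$ and $z_1<\eta$. The bracket must then be positive, and Eq. 6 holds. Conversely, if Eq. 6 holds, the maximizing $z_1$ and a small $\mu$ give $F>0$, and hence $q^*>0$. The last claim of the theorem follows because the average advantage of reciprocators over defectors, per partner, is the left side of Eq. 11, which is at most $F$.

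We record two further facts.

*Scaling.* If $q>0$ and $F(q,v)\ge0$, then $F(sq,sv)>0$ for $0<s<1$. This follows from Eq. 12, because scaling fixes $z_1$ and lowers $\tau$.

*Interior maximizers.* If $q>0$ and $\max_vF(q,v)\ge0$, then every maximizer satisfies $0<v<q$. The upper bound was noted above. The lower bound holds because the term $\kappa\eta h(v)$ in $F$ has infinite slope at $v=0$.

Theorem 1 and the continuity of $F$ show that no rate above $q^*$ is sustainable. If $0<q<q^*$, the two facts show that Theorem 2 applies to $q$ with a maximizing $v$. The rate $q^*$ is obtained by a diagonal sequence, and the rate 0 by the equilibrium in which nobody helps. ∎

**Separate records and two-class structure (Theorem 4):** (a) Fix a round and one player's record of one partner. Let $Q_0$ and $Q_1$ be its distributions when the partner is a reciprocator and a defector, and let $\delta$ be their total variation distance. The two probabilities of helping him differ by at most $\delta$.

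We can write $Q_\theta=(1-\delta)Q+\delta Q'_\theta$, where $Q'_0$ and $Q'_1$ have disjoint supports. The record then has distribution $(1-\delta)Q+\delta[(1-\eta)Q'_0+\eta Q'_1]$. By concavity, its entropy is at least $\delta h(\eta)$. A reciprocator's records are independent, so their entropies add. Averaging gives $m\ge h(\eta)(q-v)_+$.

Now use $(q-v)_+\le q$ and $\mu\ge(1-\eta)q$ in Eq. 11 to obtain

$$q\,\big[\big((1-\eta)B-\kappa h(\eta)\big)_+-(1-\eta)C\big]\ge-\varepsilon.$$

The bracket is negative when $\kappa>\kappa_{\rm ind}$, so $q=O(\varepsilon)$. On the other hand, $F(1,0)=0$ at $\kappa=\kappa_{\rm ind}$. The infinite slope at $v=0$ gives $F(1,v)>0$ for some $v$, and this persists at slightly larger costs.

(b) Since $q^*<1$, continuity gives $\max_vF(q^*,v)=0$. By Eq. 4, both $F$ and $m-I$ tend to 0 along the sequence. Every limit point of $v$ therefore maximizes $F(q^*,\cdot)$, and so lies in $(0,q^*)$. This gives the claims about $z_0$ and $z_1$.

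Next, $\mathsf I(\theta;S\mid A)=\mathbb E\,\mathrm{KL}(Z\|z_A)$, with $z_A$ computed over the finite horizon. Eq. 10 and Pinsker's inequality give, in the limit of long horizons,

$$\mathbb E[(Z-z_A)^2]\le\tfrac12(\ln2)(m-I)\to0.$$

Finally,

$$\mathbb E[(Z-z_A)^2\mid S]=P(Z-z_1)^2+(1-P)(Z-z_0)^2\ge P(1-P)(z_0-z_1)^2,$$

so $\mathbb E[P(1-P)]\to0$ as well. ∎

**Dependence on costs and benefits (Theorem 5):** Put $\Delta=q-v$ and $B'=(1-\eta)B+\eta C$, so that $F=B'\Delta-Cq-\kappa I$. For $q\in(0,1]$, we have $\max_vF(q,v)\ge0$ exactly when $\kappa$ is at most

$$\kappa^*(q)=\max_{0<\Delta\le q}\frac{B'\Delta-Cq}{I(q,q-\Delta)}.\tag{13}$$

This number is positive and finite, and by scaling it is strictly decreasing in $q$. So $q^*$ is a non-increasing function of $\kappa$ that takes every value in $(0,1]$. It is zero for large $\kappa$, because the left side of Eq. 6 is $1+O(\kappa^{-2})$. A monotone function whose range is an interval is continuous, which proves (a).

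For (b), fix $q\in(0,1)$. As $\Delta\to0$,

$$I(q,q-\Delta)=(1+o(1))\,\frac{\eta(1-\eta)\Delta^2}{2q(1-q)\ln2}.$$

For $\Delta$ bounded away from zero, the ratio in Eq. 13 is only $O(B)$. The maximum of $(B'\Delta-Cq)/\Delta^2$ is $B'^2/(4Cq)$, attained at $\Delta=2Cq/B'\to0$. Hence $\kappa^*(q)\sim(1-q)\bar\kappa$, and Eq. 9 follows by monotonicity.

If $\kappa/\bar\kappa\to x>0$, a second-order expansion shows that the left side of Eq. 6 minus the right side is $(C\ln2/\kappa)(1/x-1+o(1))$. This locates the threshold.

Finally, let $x\in(0,1)$ and $q=q^*$. The condition $F\ge0$ gives $\Delta\ge Cq/B'$. Combined with Pinsker's bound $I\ge2\eta(1-\eta)\Delta^2/\ln2$, it also gives $\Delta=O(B/\kappa)=O(C/B)$. Since $z_0-z_1=\eta(1-\eta)\Delta/[\mu(1-\mu)]$ and $\mu\to1-x$, this difference is of order $C/B$. ∎

**A repertoire of stereotypes:** We now turn to Theorem 2. Fix $0<v<q<1$ with $F=F(q,v)>0$, and write $I=I(q,v)$. Then $0<I<h(\eta)$. Label the players by $[N]=\{1,\dots,N\}$. All error terms below are uniform over players, rounds and deviations. Set

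$$k=\lceil\eta N+N^{2/3}\rceil,\qquad a=\lfloor q(N-k)\rfloor,\qquad b=\lfloor vk\rfloor,\qquad K=a+b.$$

Thus $a=(1-\eta)qN+o(N)$ and $K=\mu N+o(N)$.

Let $D$ be the set of defectors, and let $\mathbb P_i$ denote probability conditional on $i\notin D$. Call $D$ *typical* if $\eta N-N^{2/3}\le|D|<k$. This has probability $1-o(1)$, and each typical set omitting $i$ has probability $2^{-Nh(\eta)+o(N)}$. A $K$-set $X$ *fits* a $k$-set $E$ if $|X\cap E|=b$. For $|D|\le k$, define

$$p_l(D)=v\quad(l\in D),\qquad p_l(D)=v+\frac{K-Nv}{N-|D|}\quad(l\notin D).\tag{14}$$

For typical $D$, the second value is $q+o(1)$.

**Lemma 1.** *There are constants $c_1,c_2>0$ such that the following holds for all large $N$. There exist an integer $M=NI+o(N)$, a family $\mathcal R$ of $K$-sets with $0.7\cdot2^M\le|\mathcal R|\le0.8\cdot2^M$, and sets $X_1(D),\dots,X_N(D)\in\mathcal R$ for each $D$ with $|D|\le k$, such that:*

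*(i) each $X_j(D)$ fits some $k$-set containing $D$;*

*(ii) for each player $l$, and for both $J=[N]$ and $J=[N]\setminus D$, the number of $j\in J$ with $l\in X_j(D)$ is within $N^{2/3}$ of $|J|\,p_l(D)$;*

*(iii) for each player $i$ and each $X\in\mathcal R$, the probability*

$$\omega_i(X)=\mathbb P_i\big(D\text{ is typical and }X_i(D)=X\big)$$

*lies between $c_12^{-M}$ and $c_22^{-M}$.*

Property (ii) will provide the incentive to help, and property (iii) the incentive to pay for memory.

*Proof.* Each $k$-set is fitted by $\Lambda=\binom kb\binom{N-k}a$ sets. Put

$$M=\Big\lceil\log\Big(N^5\tbinom NK\big/\Lambda\Big)\Big\rceil,\qquad\rho=\tfrac34\,2^M\big/\tbinom NK.$$

Stirling's formula gives $M=NI+o(N)$. Also $\frac34N^5\le\rho\Lambda\le\frac32N^5$, and $\Lambda$ is exponentially large, so $\rho<1$.

Include each $K$-set in $\mathcal R$ independently with probability $\rho$. Consider the size of $\mathcal R$, the number of its members fitting a given $E$, and the number of those that contain a given player. There are at most $(N+2)2^N$ such counts, and each has mean at least a constant times $N^5$. By the Chernoff bound, we can fix $\mathcal R$ so that every count is within a factor $1\pm1/N$ of its mean.

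For $|D|\le k$, define a distribution $\pi_D$ as follows. Choose a uniform $k$-set $E\supseteq D$, and then a uniform member of $\mathcal R$ that fits $E$. Given $E$, the chosen set contains a given member of $E$ with probability $b/k+O(1/N)$, and a given non-member with probability $a/(N-k)+O(1/N)$. Averaging over $E$, it contains $l$ with probability $p_l(D)+O(1/N)$.

Independently for each $D$, draw $X_1(D),\dots,X_N(D)$ independently from $\pi_D$, and condition on (ii). Property (i) is automatic. By Hoeffding's bound, (ii) has probability $1-o(1)$ before conditioning, even given the value of any one of the sets. After conditioning, therefore, $X_i(D)=X$ with probability $(1+o(1))\pi_D(X)$.

It remains to obtain (iii). Define $\pi_D^0$ in the same way as $\pi_D$, with all $K$-sets in place of $\mathcal R$. For $X\in\mathcal R$ we have $\pi_D(X)=(1+o(1))\pi^0_D(X)/\rho$. By symmetry, the weight

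$$\sum_{D\text{ typical}}\mathbb P_i(D)\,\pi_D^0(X)$$

depends only on whether $i\in X$. The sets containing $i$ form a fraction $\mu+o(1)$ of all $K$-sets and have total weight $q+o(1)$. The others have total weight $1-q+o(1)$. Every weight is thus of order $1/\binom NK$, and so the expectation of $\omega_i(X)$ over our draws is of order $2^{-M}$.

Now $\omega_i(X)$ is a sum of independent terms, one for each typical $D$, and each term is at most $2^{-Nh(\eta)+o(N)}$. Because $I<h(\eta)$, this is exponentially smaller than the expectation. By the Chernoff bound, $\omega_i(X)$ is within a factor 2 of its expectation except with doubly exponentially small probability. A union bound over $i$ and $X$ completes the proof. ∎

**Exact equilibrium under full observation (Theorem 2a):** To "help $X$" means to help exactly the members of $X$ other than oneself. Each player has a starting state in which she helps everyone, an absorbing state in which she has *quit* and helps nobody, and a state for each $X\in\mathcal R$ in which she helps $X$. This takes $M$ bits.

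After every round, a player $j$ who has not quit computes a list $L'$ of offenders and moves to the state $X_j(L'\setminus\{j\})$. After the first round, $L'$ consists of those who did not help everyone. After later rounds she proceeds in two steps.

1. She recovers the previous list, which she has not stored. If $g$ players helped someone in this round, let $L$ consist of those who received fewer than $gv+\frac12(K-Nv)$ donations.
2. She lets $L'$ consist of every player $l$ who did not help $X_l(L\setminus\{l\})$.

She quits if either list has more than $k$ names.

*The course of play.* Suppose that all reciprocators, except possibly $i$, conform. If $|D|>k$ they quit after one round, and $i$ cannot improve on the long-run payoff of zero that conforming gives.

Let $|D|\le k$. We claim that, until they quit, the conformers share a list equal to $D$ or $D\cup\{i\}$. This holds after the first round. If they act on such a list $L$, then by (ii) and Eq. 14, each member of $L$ receives $gv+o(N)$ donations, and each other player receives $gv+(K-Nv)+o(N)$. Since $K-Nv=(\mu-v)N+o(N)$ and $\mu>v$, step 1 recovers $L$. Step 2 then lists every defector and no conformer, which proves the claim. It omits $i$ exactly when she has helped $X_i(D)$. We say that she *passes* a round if she helps this set, and *fails* otherwise.

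If everyone conforms, the list is always $D$, and (ii) shows that the helping rates tend to $(q,v)$.

*The loss from failing.* For $t\ge2$, pair the cost of $i$'s donations in round $t$ with her benefits in round $t+1$. This does not alter long-run averages. Conforming gives every pair the same value $u(D)$, where

$$u(D)=B(N-|D|)v+B(K-Nv)-CK+o(N)>0.$$

Under any strategy, a pair in which she passes is worth at most $u(D)$. A pair in which she fails is worth at most $B(N-|D|)v+o(N)$. Both bounds also hold if the others have quit. Each failure therefore costs at least

$$G=B(K-Nv)-CK-o(N)=N(F+\kappa I)+o(N).$$

In particular, no strategy with $M$ or more bits does better than conforming.

*Smaller memories.* Suppose she uses $M-\ell$ bits, where $1\le\ell\le M$. Let $\alpha_s(X)$ be the probability that she helps $X$ in state $s$, and put $\beta(X)=\min\{1,\sum_s\alpha_s(X)\}$. Distinct $K$-sets prescribe distinct actions, so $\sum_{X\in\mathcal R}\beta(X)\le2^{M-\ell}$. Given $D$, she passes any given round with probability at most $\beta(X_i(D))$. By (iii), the probability that $D$ is typical and she fails is at least

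$$\sum_{X\in\mathcal R}\omega_i(X)\,[1-\beta(X)]\ \ge\ \max\big\{c_1/5,\ 1-o(1)-c_22^{-\ell}\big\}.$$

If $\ell\le\sqrt N$, she loses at least $c_1G/5$, which is of order $N$, and saves at most $\kappa\sqrt N$. If $\ell>\sqrt N$, she loses at least $(1-o(1))G$ and saves at most $\kappa M=\kappa NI+o(N)$. Since $F>0$, the loss exceeds the saving in both cases for all large $N$. ∎

## Supplementary Information

This supplement proves Theorem 2(b) and 2(c). We keep the notation of Lemma 1 and put

$$U=N[(1-\eta)Bq-C\mu],\qquad V=N(1-\eta)Bv,$$

so that $U-\kappa NI-V=NF>0$. In both constructions, conforming will give fitness $U-\kappa NI+o(N)$. We must show that a deviating player $i$, with any number $M'$ of bits, obtains at most this amount. Atypical sets $D$ contribute $o(N)$ to payoffs, so we consider only typical ones. For these, Lemma 1(i) gives

$$|X_j(L)\setminus D|=a+O(N^{2/3})\qquad\text{for }L=D\text{ and }L=D\cup\{i\}.\tag{S1}$$

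### What a deviating player can achieve

Let $\alpha_s(x)$ be the probability that $i$ helps the set $x$ in state $s$. In any round, the probability that the defector set is $D$ and her action is $x$ is at most $\mathbb P_i(D)\sum_s\alpha_s(x)$. This gives a *counting bound*: if a property of $(x,D)$ has probability at most $p$ for every fixed $x$, then it holds for her actual action with probability at most $2^{M'}p$.

**Lemma 2.** *Fix a sequence $\delta_N\to0$. In each round, outside an event of probability at most $1/N$, the following holds. If $D$ is typical and the action $x$ of player $i$ satisfies $\big||x\setminus D|-a\big|\le\delta_NN$, then*

$$M'\ge N\,I(q,v')-o(N),\qquad\text{where }v'=|x\cap D|/|D|.$$

*Proof.* Put $d=|D|$ and $d'=|x\cap D|$, and let

$$H(x,D)=\binom d{d'}\binom{n-d}{|x|-d'}\Big/\binom n{|x|}.$$

For fixed $x$, this is the probability of the observed value $d'$ given $d$. There are at most $N$ possible values, so $\mathbb P_i(H\le u)\le Nu$ for every $u>0$. By the counting bound, her actual action satisfies $H>2^{-M'}/N^2$ with probability at least $1-1/N$. Under the stated conditions, Stirling's formula gives $-\log H=NI(q,v')+o(N)$. ∎

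### Noisy observation

Consider any fixed set of $r\le N$ decisions. An observer who sees $y$ donations among them estimates the true number by $(y-\xi r)/(1-2\xi)$. Her error is at most $N^{2/3}$, except with probability $2\exp[-2(1-2\xi)^2N^{1/3}]$.

Play runs in cycles of $N$ rounds. In the first round of a cycle, each player helps everyone. After every round she forms the set $L_0$ of players whose estimated total of donations is below $K/2$. After the first round of a cycle, her list is $L=L_0$. After other rounds, $L$ consists of each player for whom at least one of the following holds:

- the estimated total of his donations differs from $K$ by more than $N^{3/4}$;
- the estimated number of his donations to players outside $L_0$ differs from $a$ by more than $N^{3/4}$.

If the cycle continues, she next helps $X_j(L)$ for a uniformly random $j\in[N]$, or nobody if $|L|>k$. She stores only this choice and her position in the cycle, which takes $M+O(\log N)$ bits.

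In any cycle, with probability $1-o(1)$, all estimates of totals, of donations outside $D$, and of donations outside $D\cup\{i\}$ are accurate to within $N^{2/3}$. On this event, induction using Eq. S1 shows that each conformer's sets $L_0$ and $L$ belong to $\{D,D\cup\{i\}\}$. By Lemma 1(ii), she helps a listed player with probability $v+o(1)$, and an unlisted player with probability $q+o(1)$. When everyone conforms, all lists equal $D$, which gives the required helping rates and fitness.

Pair rounds as before, and ignore the vanishing fraction of pairs that involve the first round of a cycle. Player $i$ can stay off some conformer's list only if her action satisfies $|x|=K+O(N^{3/4})$ and $|x\setminus D|=a+O(N^{3/4})$. Such an action gives a pair of expected value at most $U+o(N)$, and any other action gives at most $V+o(N)$.

An action of the first kind has $v'=v+o(1)$. By Lemma 2, either $M'\ge NI-o(N)$, or such actions have probability $o(1)$ in every round. Her fitness is therefore at most

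$$\max\{U-\kappa NI,\ V\}+o(N)=U-\kappa NI+o(N).$$

This proves Theorem 2(b). ∎

### Direct experience

Under direct experience, nobody can check how a player treats defectors. We deter smaller memories with a test, and larger memories through the choice of $v$.

*The test.* Let $T=\lceil2/(1-\eta)\rceil$. For each $i$ and each $X\in\mathcal R$, choose independent uniform subsets $Y_i^1(X),\dots,Y_i^T(X)$ of $[N]\setminus\{i\}$. Say that a sequence of actions $y=(y^1,\dots,y^T)$ *answers* $D$ for player $i$ if each $y^r$ agrees with $Y_i^r(X_i(D))$ outside $D\cup\{i\}$.

For fixed $i$ and $y$, the probability that $D$ is typical and $y$ answers $D$ is a sum of independent terms, one for each $X\in\mathcal R$. By Lemma 1(iii), each term is at most $c_22^{-M}$. The sum has mean at most $2^{-T(N-k)}\le2^{-M}$. It therefore exceeds $c_2N^22^{-M}$ with probability at most $2^{-N^2}$. There are at most $N2^{TN}$ pairs $(i,y)$, so we can fix the sets $Y$ in such a way that

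$$\mathbb P_i(D\text{ is typical and }y\text{ answers }D)\le c_2N^22^{-M}\quad\text{for all }i\text{ and }y.\tag{S2}$$

*The strategy.* Time is divided into epochs, labelled cyclically by $e=1,\dots,N$. A player who quits never helps again. Until then, she goes through the following steps in each epoch.

1. *Roll call.* She helps everyone, and forms the list $L$ of partners who did not help her. She quits if $|L|>k$, or if the pair $(|L|,\sum_{l\in L}l)$ has changed since the previous roll call. Otherwise she stores this pair and the set $X=X_e(L)$.
2. *Parity round.* She helps everyone if $|L|$ is even, and nobody if it is odd.
3. *Test rounds.* She helps $Y_e^1(X),\dots,Y_e^T(X)$ in turn.
4. *Ordinary rounds.* She helps $X$ for $N$ rounds.

Each round of steps 2–4 prescribes a subset of $[N]$. She expects $n-|L|$ donations if she belongs to that subset, and none otherwise. She quits if she receives any other number.

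This takes $M+O(\log N)$ bits. If everyone conforms, all lists equal $D$ and nobody quits. Almost all rounds are ordinary, so Lemma 1(ii) gives the required helping rates and fitness.

*Possible outcomes of a deviation.* Suppose that some conformer quits, and consider the first roll call that a conformer misses. Each remaining conformer's list gains a name other than $i$, and can lose only $i$. Either its size or its sum changes, so all conformers quit.

Suppose instead that no conformer ever quits. Then each has the same list, $D$ or $D\cup\{i\}$, at every roll call. These lists must agree, since otherwise a player with an odd list would receive an unexpected donation in the parity round. There are thus three outcomes.

- All conformers quit, and $i$ earns at most 0.
- All lists equal $D\cup\{i\}$ forever, and $i$ earns at most $V+o(N)$.
- All lists equal $D$ forever, and $i$ treats every conformer exactly as prescribed in every round.

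Call the last outcome *compliance*. Under compliance, Eq. S1 shows that her action in each ordinary round has $|x\setminus D|=a+O(N^{2/3})$. Her payoff is then the long-run average, over ordinary rounds, of

$$U+C\eta N(v-v')+o(N),\qquad v'=|x\cap D|/|D|.\tag{S3}$$

*Smaller memories.* Suppose $M'\le M-\sqrt N$. During the test rounds of the first epoch labelled $i$, player $i$ receives no donations, whatever she has done. The distribution of her $T$ actions thus depends only on her state when the test begins, and the counting bound applies to the whole sequence. By Eq. S2, the probability that $D$ is typical and she complies is at most $c_2N^22^{-\sqrt N}=o(1)$. Her fitness is at most $V+o(N)$, which is less than that of conforming.

*Larger memories.* Suppose $M'>M-\sqrt N$, so that $M'\ge NI-o(N)$. Since $v$ maximizes $F(q,\cdot)$, every $v'<v$ satisfies

$$C\eta(v-v')\le[(1-\eta)B+\eta C](v-v')\le\kappa\,[I(q,v')-I].$$

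By Lemma 2, in each ordinary round and outside an event of probability $1/N$, compliance implies

$$C\eta N(v-v')\le\kappa(M'-NI)+o(N).$$

When $v'\ge v$ this inequality is immediate from $M'\ge NI-o(N)$. The quantity in Eq. S3 is then at most $U+\kappa(M'-NI)+o(N)$. The other two outcomes obey the same bound, because $0\le V<U$, and the exceptional events contribute $O(1)$. Subtracting the memory cost $\kappa M'$ leaves a fitness of at most $U-\kappa NI+o(N)$. This proves Theorem 2(c). ∎

## References

1. Stewart AJ, Raihani N (2022) Group reciprocity and the evolution of stereotyping. arXiv:2205.12652.
2. Kawakatsu M, Michel-Mata S, Kessinger TA, Tarnita CE, Plotkin JB (2024) When do stereotypes undermine indirect reciprocity? *PLoS Computational Biology* 20:e1011862.
3. Wei M, et al. (2026) Stereotyping by strategy standing diversifies cooperation patterns in indirect reciprocity. arXiv:2606.05591.
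4. Weber G (2026) Coarse agents and intergroup phenomena. arXiv:2611.38204.
5. Fryer R, Jackson MO (2008) A categorical model of cognition and biased decision making. *B.E. Journal of Theoretical Economics* 8(1).
6. Taylor-Davies M, Lucas CG (2023) Balancing utility and cognitive cost in social representation. arXiv:2310.04852.
7. Taylor-Davies M, Quillien T (2025) An information bottleneck view of social stereotype use. *Proceedings of the Annual Meeting of the Cognitive Science Society*.
8. Abreu D, Rubinstein A (1988) The structure of Nash equilibrium in repeated games with finite automata. *Econometrica* 56:1259–1281.
9. Muhammad O, Joseph AM (2026) Equilibrium thresholds in the repeated prisoner's dilemma with state costs. arXiv:2611.36033.
10. Çetin U, Bingol HO (2014) Iterated prisoners dilemma with limited attention. arXiv:1405.0343.
11. Sugaya T, Wolitzky A (2020) A few bad apples spoil the barrel: an anti-folk theorem for anonymous repeated games with incomplete information. *American Economic Review* 110:3817–3835.
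12. Sugaya T, Wolitzky A (2021) Communication and community enforcement. *Journal of Political Economy* 129:2595–2628.
13. Sugaya T, Wolitzky A (2022) Repeated games with many players. Working paper.
14. Ambainis A, Nayak A, Ta-Shma A, Vazirani U (2002) Dense quantum coding and quantum finite automata. *Journal of the ACM* 49:496–511.
15. Cover TM, Thomas JA (2006) *Elements of Information Theory*, 2nd ed. Wiley.
16. Wyner AD (1975) The common information of two dependent random variables. *IEEE Transactions on Information Theory* 21:163–179.
17. Caplin A, Dean M, Leahy J (2019) Rational inattention, optimal consideration sets, and stochastic choice. *Review of Economic Studies* 86:1061–1094.
18. Kandori M (1992) Social norms and community enforcement. *Review of Economic Studies* 59:63–80.
19. Neyman A (1985) Bounded complexity justifies cooperation in the finitely repeated prisoners' dilemma. *Economics Letters* 19:227–229.
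20. Papadimitriou CH, Yannakakis M (1994) On complexity as bounded rationality. *Proceedings of the 26th ACM Symposium on Theory of Computing*, 726–733.
21. Dubhashi DP, Panconesi A (2009) *Concentration of Measure for the Analysis of Randomized Algorithms*. Cambridge University Press.
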